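\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm,float}
\usepackage[margin=.9in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\dsum}{\sum\nolimits^{*}}

\begin{document}
\allowdisplaybreaks
\title{Wilcoxon-Mann-Whitney Effects for Clustered Data:\\ Largest Variance and Minimax Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two independent samples, the usual estimator of the Wilcoxon-Mann-Whitney effect $p$ has variance at most $p(1-p)$ divided by the smaller sample size. This bound fails when a cluster may contain members of both groups. The purpose of this paper is to find what replaces it. The exact maximum of the variance is obtained for every partially complete design and every fixed weighting of the between-cluster comparisons, allowing ties, informative cluster size and arbitrary dependence within clusters. It is attained on a single curve of three-point distributions. For the resampling estimator of Liu and Harrar with at least five clusters, only the ends of the curve matter. The asymptotic minimax mean squared error among all estimators is also determined. It equals $\max\{p(1-p)/N,\,4(q^{3/2}-q^2)/n\}$, where $q=\max(p,1-p)$, $n$ is the number of clusters and $N$ is the number in which the less represented group appears. This value is attained by choosing the resampling probability from the data, and in some designs no fixed weighting attains it. As a consequence, a design in which 21\% of the clusters contain both groups can guarantee the same asymptotic precision as one in which all of them do.
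\end{abstract}

\section{Introduction}\label{sec:intro}

Rank comparisons of two groups are commonly summarized by the Wilcoxon-Mann-Whitney (WMW) effect
\[
p=P(X<Y)+\tfrac12P(X=Y)=\int F_1dF_2,
\]
where $X\sim F_1$ and $Y\sim F_2$ are independent. All distribution functions in this paper are normalized, that is, they average the left and right continuous versions. The precision with which $p$ is estimated can be guaranteed before anything is known about $F_1$ and $F_2$. For independent samples of sizes $n_1$ and $n_2$, the largest possible variance of the usual estimator is
\begin{equation}\label{eq:BK}
\frac{p(1-p)}{\min(n_1,n_2)}
\end{equation}
\citep{vD1951,BK1957}. This bound remains in use. \citet{BrK2024} prove an empirical version that allows ties, \citet{SKB2025} build a test on it, and \citet{P2026} uses the underlying inequality to bound the error of sample size formulas.

Estimation of $p$ has been extended to clustered data by several authors \citep[e.g.,][]{RHK2019,CKH2021}. A cluster is called complete if it contains members of both groups, and incomplete otherwise. \citet{LH2022} allow both kinds, together with informative cluster size (ICS). They use the within-cluster resampling of \citet{HSW2001} and \citet{DS2005} to obtain an unbiased estimator $\widetilde p$, which is a weighted mean of comparisons between different clusters. We ask how large the variance of $\widetilde p$ can be, and whether any other estimator can guarantee less.

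In two extreme designs the first question is settled by earlier work. Without complete clusters, \eqref{eq:BK} carries over with clusters as the units. If all $n$ clusters are complete and equally weighted, $\widetilde p$ is a $U$-statistic of degree two. The general variance bounds of \citet{H1948} and \citet{NZL2026} then give $2p(1-p)/n$. The sharp value, asymptotically $4(q^{3/2}-q^2)/n$ with $q=\max(p,1-p)$, is a translation of the theorem of \citet{AK1978} on the largest sum of squared degrees in a graph. We claim no novelty for these two cases.

In a general design the variance combines, with unequal coefficients, the variances of $1-F_2(X)$ and $F_1(Y)$ and their within-cluster covariance. Each of the three has been maximized separately, the covariance in effect by \citet{K1971}, but no distribution maximizes all of them. We solve the joint problem for all weights and all sample sizes (Theorem \ref{thm:max}). The solution involves a curve of extremal distributions that joins those of van Dantzig and of Ahlswede and Katona. We then find the asymptotic minimax risk over all estimators, for every design (Theorem \ref{thm:minimax}). To our knowledge both results are new even for partially paired data, where a cluster has at most one observation in each group.

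Section \ref{sec:motivation} shows by example how \eqref{eq:BK} fails. The largest variance is the subject of Section \ref{sec:variance}, and minimax estimation and design are treated in Section \ref{sec:minimax}. Section \ref{sec:numerical} gives numerical values, and Section \ref{sec:conclusion} discusses the scope of the results. The proofs are collected in the Supplementary Material, which follows the references.

\section{Informative Cluster Size}\label{sec:motivation}

Consider the example in Section 2 of \citet{LH2022}, with two cluster sizes $c_1>c_2$. In a large cluster, the outcomes of groups 1 and 2 are centered at $-c_2$ and $c_2$. In a small cluster they are centered at $c_1$ and $-c_1$. We make two changes. The errors are confined to $(-1/2,1/2)$, and a cluster is large with probability $\theta$ instead of $1/2$.

A group 1 outcome is now smaller than a group 2 outcome from another cluster exactly when both clusters are large. Hence $p=\theta^2$. Suppose that all $n$ clusters are complete and evenly divided between the groups. If $L$ of them are large, then
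\[
\widetilde p=\frac{L(L-1)}{n(n-1)}\qquad\text{and}\qquad n\Var(\widetilde p)\to4(p^{3/2}-p^2).
\]
At $p=1/2$ the limit is $\sqrt2-1\approx0.414$. Each group is observed in $n$ independent clusters, so \eqref{eq:BK} would suggest $0.25$. The excess arises because one event, the cluster being large, moves the two groups in opposite directions. We will see that for this design the example is the worst case whenever $p\ge1/2$.

\section{Largest Variance}\label{sec:variance}

We keep the notation of \citet{LH2022}. There are $n_g$ incomplete clusters in group $g$ and $n_c$ complete clusters, with $n=n_1+n_2+n_c\ge2$. The nonempty set $R_g$ indexes the clusters in which group $g$ appears. For $i\in R_g$, $\widehat F_{gi}$ is the empirical distribution function of the group $g$ observations in cluster $i$.

\begin{condition}\label{cond:model}
The clusters are independent, the sets $R_1$ and $R_2$ are fixed, and $E(\widehat F_{gi})=F_g$ for $i\in R_g$ and $g=1,2$.
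\end{condition}

Cluster sizes may be random, unbounded and related to the outcomes. The dependence within a cluster is arbitrary and may differ between clusters. Let $\mathcal M(p)$ be the set of all distributions of the data that satisfy Condition \ref{cond:model} and have effect $p\in(0,1)$. Throughout,
\[
q=\max(p,1-p),\qquad v=p(1-p)\qquad\text{and}\qquad\zeta=q^{3/2}-q^2.
\]

\subsection{Weighted Estimators}

Let $w_{ij}\ge0$ be constants that sum to one and vanish unless $i\in R_1$, $j\in R_2$ and $i\ne j$. The estimator
\[
\widehat p_w=\sum_{i\ne j}w_{ij}\int\widehat F_{1i}\,d\widehat F_{2j}
\]
is unbiased. Liu and Harrar's $\widetilde p$ has
\begin{equation}\label{eq:wcr}
w_{ij}\propto(1-\alpha_i)\alpha_j,
\end{equation}
where $\alpha_i$ is the share of group 2 in cluster $i$, which they treat as fixed. With $\dsum$ denoting a sum over ordered tuples of distinct indices, put
\begin{gather*}
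A_1=\dsum w_{ij}w_{ik},\qquad A_2=\dsum w_{ji}w_{ki},\qquad C=\dsum w_{ij}w_{ki},\\
D_1=\dsum w_{ij}^2,\qquad D_2=\dsum w_{ij}w_{ji},\qquad A=\max(A_1,A_2),\qquad B=\min(A_1,A_2).
\end{gather*}

\begin{theorem}[Largest Variance]\label{thm:max}
For every design, all weights and every $p\in(0,1)$,
\[
\max_{\mathcal M(p)}\Var(\widehat p_w)=\max_{q\le y\le\sqrt q}V(y),
\]
where
\[
V(y)=D_1v+A\{v-y(y-q)\}+B\,\frac{y(y-q)^2}{1-y}+2Cq(y-q)+D_2(y^2-q^2).
\]
\end{theorem}

When $p\ge1/2$ and $A_1\ge A_2$, the value $V(y)$ is attained as follows. Within a cluster, all members of a group have the same outcome, and the outcomes of groups 1 and 2 are
\begin{equation}\label{eq:curve}
(0,3),\quad(2,3),\quad(4,1)\qquad\text{with probabilities}\qquad\frac{q-y^2}{1-y},\quad\frac{y-q}{1-y},\quad1-y.
\end{equation}
The remaining cases follow by changing signs or exchanging the groups. The cluster sizes may be tied to the three types, as in Section \ref{sec:motivation}, or prescribed in advance. In particular, fixing the shares $\alpha_i$ does not lower the maximum.

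Write $w_{i\cdot}$ and $w_{\cdot i}$ for the row and column sums of the weights. At the ends of the curve,
\begin{align}
V(q)&=v\max\Big(\sum_iw_{i\cdot}^2,\ \sum_iw_{\cdot i}^2\Big),\label{eq:left}\\
V(\sqrt q)&=\zeta\sum_i(w_{i\cdot}+w_{\cdot i})^2+(v-2\zeta)\sum_{i<j}(w_{ij}+w_{ji})^2,\label{eq:right}
\end{align}
where $v-2\zeta=q(1-\sqrt q)^2\ge0$. The interior of the curve cannot be omitted. For example, let $p=1/2$, $w_{12}=1/4$ and $w_{23}=w_{24}=3/8$. Then $V(y)=81/512-(9/32)(y-7/12)^2$, which has its only maximum at $y=7/12$.

\subsection{Resampling Weights}

In \eqref{eq:wcr}, a cluster with more weight in one group has less weight in the other. This is enough to give a closed form.

\begin{theorem}[Closed Form]\label{thm:ends}
Let $n\ge5$. Suppose that $w_{ij}=a_ib_j$ for $i\ne j$, where $a_i,b_i\ge0$ and $(a_i-a_j)(b_i-b_j)\le0$ for all $i,j$. Then the largest variance of $\widehat p_w$ over $\mathcal M(p)$ is the larger of \eqref{eq:left} and \eqref{eq:right}.
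\end{theorem}

Theorem \ref{thm:ends} applies to $\widetilde p$. It also applies when all admissible pairs of clusters receive equal weight. Five clusters are needed. To see this, take $n=4$, $p=1/2$ and $w_{ij}=a_i/3$ with $\sum a_i=1$ and $\sum a_i^2=0.499$. Then $V(q)=0.12475$ exceeds $V(\sqrt q)\approx0.12454$, while $V'(q)=q(2C+2D_2-A)=1/1500>0$.

\section{Minimax Estimation}\label{sec:minimax}

Let $N=\min(n_1+n_c,n_2+n_c)$ and define
\begin{equation}\label{eq:Vstar}
V^*(p)=\max\left\{\frac vN,\ \frac{4\zeta}n\right\}.
\end{equation}
Each term is the information bound in a Bernoulli submodel. In the first, one group is constant and the other supplies $N$ binary observations. The second is the model of Section \ref{sec:motivation}. The two submodels call for different weights, so it is not evident that one estimator can keep its risk within $V^*(p)$ on all of $\mathcal M(p)$.

\subsection{Proposed Estimator}

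For $\alpha\in[0,1]$, let $\widetilde p(\alpha)$ be the estimator with weights \eqref{eq:wcr} after $\alpha_i$ is replaced by $\alpha$ in every complete cluster. Incomplete clusters keep $\alpha_i=0$ or $1$. In terms of resampling, one first selects group 2 with probability $\alpha$ and then draws a member of the selected group. \citet{DD2016} use such a two-stage draw with $\alpha=1/2$. The expected number of group 1 observations in a resample is
\[
t=n_1+(1-\alpha)n_c\in[n_1,n_1+n_c].
\]

Put $\sigma_1^2=\Var\{F_2(X)\}$, $\sigma_2^2=\Var\{F_1(Y)\}$ and $\Delta=\sigma_1^2-\sigma_2^2$. Choosing $t$ resembles allocating subjects to two independent samples, for which Neyman's rule is $t/n=\sigma_1/(\sigma_1+\sigma_2)$ \citep[see][]{HBB2019}. That ratio is unstable when both variances are small, so we use a linear rule. With $G_g=(n_g+n_c)^{-1}\sum_{i\in R_g}\widehat F_{gi}$, estimate $\Delta$ by
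\[
\widehat\Delta=\int(1-G_2)^2dG_1-\int G_1^2dG_2 .
\]
Let $\widehat t$ be the point of $[n_1,n_1+n_c]$ nearest to $n(\frac12+\widehat\Delta)$, and let $\widehat\alpha$ be the corresponding value of $\alpha$, which is irrelevant if $n_c=0$. The proposed estimator is
\[
\check p=\widetilde p(\widehat\alpha).
\]
It is computed without Monte Carlo sampling.

\subsection{Properties of the Estimator}

\begin{theorem}[Minimax Risk]\label{thm:minimax}
\begin{itemize}
\item[(i)] There is an absolute constant $K$ such that, for every design and every $p\in(0,1)$,
\[
\sup_{\mathcal M(p)}E(\check p-p)^2\le V^*(p)+KN^{-5/4}.
\]
\item[(ii)] Fix $p_*\in(0,1)$. If $N\to\infty$, $\epsilon\to0$ and $N\epsilon^2\to\infty$, then
\[
\inf_T\ \sup_{|p-p_*|\le\epsilon}\ \sup_{\mathcal M(p)}E(T-p)^2=\{1+o(1)\}V^*(p_*),
\]
where the infimum is over all estimators.
\end{itemize}
\end{theorem}

No bound on the cluster sizes or on $n/N$ is assumed, and $F_1$ and $F_2$ may be degenerate. The two terms of \eqref{eq:Vstar} are largest at $p=1/2$ and $p=9/16$. Hence the minimax risk over all $p$ is asymptotic to $\max\{1/(4N),\,27/(64n)\}$. The next result shows that the weights must in general depend on the data.

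\begin{proposition}\label{prop:fixed}
Fix $p\in(0,1)$. If $n\to\infty$ with $n_1=n_2$ and $N/n\to(1+q^{-1/2})/4$, then
\[
\liminf\ \inf_w\ \max_{\mathcal M(p)}\Var(\widehat p_w)\big/V^*(p)>1.
\]
\end{proposition}

\subsection{Choice of Design}

For a given number of clusters, $V^*(p)\ge4\zeta/n$. Since $v/\zeta=1+q^{-1/2}$, equality holds exactly when $N/n\ge(1+q^{-1/2})/4$. Also $2N\le n+n_c$, with equality when $n_1=n_2$. Up to rounding, the smallest proportion of complete clusters in an asymptotically minimax design is therefore
\[
\frac{n_c}n=\frac{q^{-1/2}-1}2\le\frac{\sqrt2-1}2\approx0.207.
\]
Further complete clusters may help for a particular distribution, but they do not improve the guarantee to first order.

\section{Numerical Study}\label{sec:numerical}

Table \ref{table1} evaluates the formulas for five designs, including the two simulated by \citet{LH2022}, namely $(20,10,10)$ and $(10,10,20)$. These two have their worst cases at opposite ends of the curve \eqref{eq:curve}. The largest variance of $\widetilde p$ is about 12\% above $V^*(p)$ in the first and within 1\% of it in the second.

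\begin{table}[H]
\centering
\begin{tabular}{||c|c|c|c||}
\hline
$(n_1,n_2,n_c)$ & $nV(q)$ & $nV(\sqrt q)$ & $nV^*(p)$\\
\hline
$(20,20,0)$ & \textbf{0.500} & 0.419 & 0.500\\
$(20,10,10)$ & \textbf{0.559} & 0.438 & 0.500\\
$(16,16,8)$ & \textbf{0.452} & 0.418 & 0.417\\
$(10,10,20)$ & 0.378 & \textbf{0.417} & 0.414\\
$(0,0,40)$ & 0.250 & \textbf{0.416} & 0.414\\
\hline
\end{tabular}
\caption{\label{table1}Values of \eqref{eq:left}, \eqref{eq:right} and \eqref{eq:Vstar}, multiplied by $n=40$, at $p=1/2$. The weights are those of $\widetilde p$ with $\alpha_i=1/2$ in complete clusters. The bold entry is $n$ times the exact largest variance of $\widetilde p$.}
\end{table}

Suppose next that a standard deviation of at most $0.05$ must be guaranteed for $\widetilde p$, whatever the value of $p$. This requires $169$ clusters if all are complete and equally weighted, and $200$ if none is complete. Applying \eqref{eq:BK} to complete clusters would wrongly give $100$.

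\section{Summary and Conclusion}\label{sec:conclusion}

We determined the exact largest variance of weighted WMW estimators in partially complete clustered data, and the asymptotic minimax risk over all estimators. The estimator of Liu and Harrar becomes asymptotically minimax once a single resampling probability is chosen from the data.

The results have some limits. Like the analysis of Liu and Harrar, Condition \ref{cond:model} requires the same marginal distributions in complete and incomplete clusters. Theorem \ref{thm:max} covers nonrandom weights and comparisons between different clusters, so it does not apply to $\widetilde p$ when the shares $\alpha_i$ are random. Theorem \ref{thm:minimax} does allow random shares, but it identifies the minimax risk only to first order. Finally, a worst-case variance is a tool for planning, and the variance in a particular study may be far smaller.

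\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs}

The results are proved in the order in which they were stated. Three auxiliary inequalities are given as propositions, each after the proof that uses it.

\begin{proof}[Proof of Theorem \ref{thm:max}]
\emph{Reduction to pairs.} In each cluster, independently, draw $X_i$ at random from the group 1 observations and $Y_i$ from the group 2 observations. If a group is absent, use an independent draw from its distribution; this variable will have weight zero. The pairs $(X_i,Y_i)$ are independent and have marginals $F_1$ and $F_2$. Put
\[
h_{ij}=I(X_i<Y_j)+\tfrac12I(X_i=Y_j)\qquad\text{and}\qquad U=\sum_{i\ne j}w_{ij}h_{ij}.
\]
Since $\widehat p_w$ is the conditional expectation of $U$ given the data, $\Var(\widehat p_w)\le\Var(U)$.

Let $\xi_i=1-F_2(X_i)$ and $\eta_i=F_1(Y_i)$. These are the conditional expectations of $h_{ij}$ and $h_{ji}$ given $(X_i,Y_i)$. They have mean $p$ and variances $\sigma_1^2$ and $\sigma_2^2$. Write $\gamma_i=\Cov(\xi_i,\eta_i)$ and $\rho_{ij}=\Cov(h_{ij},h_{ji})$. Sorting the covariances by the indices they share gives
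\begin{equation}\label{eq:expand}
\Var(U)=D_1\Var(h_{12})+A_1\sigma_1^2+A_2\sigma_2^2+2\dsum w_{ij}w_{ki}\gamma_i+\dsum w_{ij}w_{ji}\rho_{ij}.
\end{equation}
Here $\Var(h_{12})\le v$, because $0\le h_{12}\le1$.

We use two symmetries, neither of which changes $V$. Negating all outcomes replaces $U$ by $1-U$ and $p$ by $1-p$. Replacing $(X_i,Y_i)$ by $(-Y_i,-X_i)$ and transposing $w$ preserves $U$, while it exchanges $\sigma_1$ with $\sigma_2$ and $A_1$ with $A_2$.

\emph{Attainment.} By symmetry, assume $p=q$ and $A_1\ge A_2$, and use the distribution \eqref{eq:curve}. Then $\widehat p_w=U$. On the three types, $\xi_i$ equals $1,y,0$ and $\eta_i$ equals $y,y,(q-y^2)/(1-y)$. Both have mean $q$. Moreover $h_{ij}h_{ji}=1$ exactly when neither cluster is of the third type. Hence $\Var(h_{12})=v$ and
\begin{equation}\label{eq:moments}
\sigma_1^2=v-y(y-q),\qquad\sigma_2^2=\frac{y(y-q)^2}{1-y},\qquad\gamma_i=q(y-q),\qquad\rho_{ij}=y^2-q^2.
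\end{equation}
By \eqref{eq:expand}, the variance is $V(y)$. As $y$ goes from $q$ to $\sqrt q$, the first expression in \eqref{eq:moments} decreases to $\zeta$ and the second increases to $\zeta$. In particular, exchanging $A$ and $B$ in the formula for $V(y)$ cannot increase it.

\emph{Removal of ties.} For the upper bound we may assume that $F_1$ and $F_2$ are continuous. Indeed, let $H^-$ and $H^+$ be the left and right continuous versions of $(F_1+F_2)/2$. Replace each value $x$ among the $X_i$ and $Y_i$ by an independent uniform point of $[H^-(x),H^+(x)]$. The two new marginals average to the uniform distribution, so they are continuous. The old $h_{ij}$ is the conditional expectation of the new one given the old pairs. Thus $p$ is unchanged, and $\Var(U)$, $\sigma_1^2$ and $\sigma_2^2$ do not decrease.

\emph{Bounds for $\rho_{ij}$.} By symmetry, assume $\sigma_1\ge\sigma_2$. Put $\gamma=\max(0,\gamma_1,\dots,\gamma_n)$, so that $0\le\gamma\le\sigma_1^2$. The residual $e_{ij}=h_{ij}-\xi_i-\eta_j+p$ has conditional mean zero given either pair, and its variance is $v-\sigma_1^2-\sigma_2^2$. By the Cauchy-Schwarz inequality,
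\[
\rho_{ij}=\gamma_i+\gamma_j+E(e_{ij}e_{ji})\le v-\sigma_1^2-\sigma_2^2+2\gamma.
\]
Also $\xi_i(h_{ij}-h_{ji})\le h_{ij}(1-h_{ji})$. Taking expectations gives $\sigma_1^2-\gamma_i\le v-\rho_{ij}$. With $b=\max(\sigma_2^2,\gamma)$, the two bounds combine to
\begin{equation}\label{eq:rho}
\rho_{ij}\le v-\sigma_1^2-b+2\gamma\le v-\sigma_1^2+\gamma.
\end{equation}

\emph{Upper bound.} The number $\gamma$ is the covariance of $1-F_2(X)$ and $F_1(Y)$ for some pair $(X,Y)$ with the given marginals, an independent pair if $\gamma=0$. Propositions \ref{prop:linear} and \ref{prop:curved} below therefore apply to it. Put
\[
\tau=q^{-1/2}-1\qquad\text{and}\qquad\delta=v-\sigma_1^2-\gamma,
\]
and note that $v=(2+\tau)\zeta$. There are two cases.
\begin{enumerate}
\item $\delta\ge\tau\gamma$. Then $\sigma_1^2+b+\tau\gamma\le v$. This is the case assumption if $b=\gamma$, and it is Proposition \ref{prop:linear} if $b=\sigma_2^2$. Let
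\[
\lambda_1=\frac{\sigma_1^2-\gamma}v,\qquad\lambda_2=\frac{b-\gamma}v,\qquad\lambda_3=1-\lambda_1-\lambda_2.
\]
We have $\lambda_3v=v-\sigma_1^2-b+2\gamma\ge(2+\tau)\gamma$. So all three numbers are nonnegative, and
\[
\gamma\le\lambda_3\zeta,\qquad\sigma_1^2\le\lambda_1v+\lambda_3\zeta,\qquad\sigma_2^2\le\lambda_2v+\lambda_3\zeta,\qquad\rho_{ij}\le\lambda_3v.
\]
Since $V(q)=(D_1+A)v$ and $V(\sqrt q)=(D_1+D_2)v+(A+B+2C)\zeta$, equation \eqref{eq:expand} gives
\[
\Var(U)\le(\lambda_1+\lambda_2)V(q)+\lambda_3V(\sqrt q).
\]
\item $\delta<\tau\gamma$. Take $y=q+q\delta/\gamma$ and $\lambda=\gamma/\{q(y-q)\}$. By Proposition \ref{prop:curved}, $q<y<\sqrt q$ and $0<\lambda\le1$. Moreover $\delta=\lambda(y-q)^2$. The same proposition and \eqref{eq:rho} yield
\[
\sigma_1^2=v-\lambda y(y-q),\quad\sigma_2^2\le\lambda\frac{y(y-q)^2}{1-y},\quad\gamma=\lambda q(y-q),\quad\rho_{ij}\le\lambda(y^2-q^2).
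\]
By \eqref{eq:expand} and the remark after \eqref{eq:moments}, $\Var(U)\le(1-\lambda)V(q)+\lambda V(y)$.
\end{enumerate}
In both cases $\Var(U)$ is at most the maximum of $V$.
\end{proof}

In the next two propositions, $(X,Y)$ is any pair with continuous marginals $F_1,F_2$ satisfying $\int F_1dF_2=p$. We put $\xi=1-F_2(X)$, $\eta=F_1(Y)$ and $\gamma=\Cov(\xi,\eta)$, and define $\tau\in(0,1)$ and $\delta$ as above. For real $x$ let
\[
J_x=I(Y>x),\qquad s(x)=E(J_x),\qquad\kappa_1(x)=\Cov(J_x,\xi),\qquad\kappa_2(x)=\Cov(J_x,\eta).
\]
Since $\eta=\int J_x\,dF_1(x)$ and $s(X)=\xi$,
\begin{equation}\label{eq:layers}
\int\kappa_1\,dF_1=\gamma,\qquad\int\kappa_2\,dF_1=\sigma_2^2,\qquad\int s(1-s)\,dF_1=v-\sigma_1^2.
\end{equation}

\begin{proposition}\label{prop:linear}
$\sigma_1^2+\sigma_2^2+\tau\gamma\le v$.
\end{proposition}

\begin{proof}
By \eqref{eq:layers}, it suffices to show that $\kappa_2+\tau\kappa_1\le s(1-s)$ at each $x$. Let $(X',Y')$ be an independent copy of $(X,Y)$, and put $h=I(X'<Y)$, $J=J_x$ and $J'=I(Y'>x)$. Then
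\[
\kappa_2+\tau\kappa_1=\Cov(h,J+\tau J').
\]
We use only that $h$ is an indicator with mean $p$ and that $J,J'$ are independent indicators with mean $s$. Replacing all three by their complements preserves the covariance, $q$ and $s(1-s)$. We may therefore assume $s\ge p$. From $J+\tau J'\le1+\tau JJ'$ we obtain
\[
\Cov(h,J+\tau J')\le p+\tau\min(s^2,p)-(1+\tau)ps.
\]
If $s\le\sqrt q$, bound the minimum by $s^2$. The result falls short of $s(1-s)$ by $(s-p)(1-s/\sqrt q)\ge0$. If $s>\sqrt q$, bound the minimum by $p$. The result falls short of $s(1-s)$ by $(1-s)(s-p/\sqrt q)$, which is nonnegative because $p\le q$.
\end{proof}

\begin{proposition}\label{prop:curved}
Suppose that $\delta<\tau\gamma$. Then $\gamma>0$, the number $y=q+q\delta/\gamma$ lies in $(q,\sqrt q)$, and
\[
\gamma\le q(y-q)\qquad\text{and}\qquad(1-y)\sigma_2^2\le y\delta.
\]
\end{proposition}

\begin{proof}
Put $r=\max(s,1-s)$, $d=s(1-s)-\kappa_1$ and
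\[
\mu=E\min(\xi,1-\xi)=\int(1-r)\,dF_1.
\]
By \eqref{eq:layers}, the integral of $d$ with respect to $F_1$ is $\delta$.

For any variable $W\in[0,1]$ with mean $m$, the covariance of $J_x$ and $W$ equals both $E\{J_x(W-m)\}$ and $E\{(1-J_x)(m-W)\}$. Hence
\[
\Cov(J_x,W)\le\{1-r(x)\}\max(m,1-m).
\]
Apply this to $W=\xi$ and $W=\eta$. It also gives $\Cov(J_{x'},J_x)\le\{1-r(x')\}r(x)$, which we integrate over $x'$ with respect to $F_1$. The three conclusions are
\begin{equation}\label{eq:kappa}
\kappa_1\le q(1-r),\qquad\kappa_2\le q(1-r),\qquad\kappa_2\le r\mu.
\end{equation}
Next, $d=(1-s)E\{J_x(1-\xi)\}+sE\{(1-J_x)\xi\}$. This identity and the first bound in \eqref{eq:kappa} give, respectively,
\begin{equation}\label{eq:d}
d\ge(1-r)\mu\qquad\text{and}\qquad d\ge(1-r)(r-q).
\end{equation}
Integration shows that $\gamma\le q\mu$ and $\delta\ge\mu^2$. The assumption $\delta<\tau\gamma$ now forces $\gamma>0$, hence $\mu>0$ and $\delta>0$. It follows that $q<y<q(1+\tau)=\sqrt q$ and $y-q=q\delta/\gamma\ge\mu$. In particular, $\gamma\le q(y-q)$.

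It remains to prove that $(1-y)\kappa_2\le yd$ at each $x$, since integration then gives the last assertion. Note that $y<q/y$. We apply \eqref{eq:kappa} and \eqref{eq:d} in three ranges.
\begin{enumerate}
\item If $r\le y$, then $(1-y)\kappa_2\le(1-y)r\mu\le y(1-r)\mu\le yd$.
\item If $y<r<q/y$, then $r+q/r\le y+q/y$ by convexity. Therefore
\[
yd\ge yr(1+q-r-q/r)\ge r(1-y)(y-q)\ge(1-y)r\mu\ge(1-y)\kappa_2.
\]
\item If $r\ge q/y$, then $yd\ge y(1-r)(q/y-q)=(1-y)q(1-r)\ge(1-y)\kappa_2$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ends}]
Symmetrizing in two of the indices gives
\begin{align*}
A_2-C&=\tfrac12\dsum a_k(b_i-b_j)(b_ia_j-a_ib_j),\\
C-(n-2)D_2&=-\tfrac12\dsum a_ib_i(a_j-a_k)(b_j-b_k).
\end{align*}
Both right hand sides are nonnegative, because $b_i>b_j$ implies $a_j\ge a_i$. Exchanging $a$ and $b$ gives $A_1\ge C$. Thus $B\ge C\ge3D_2$.

Write $V(y)-V(q)=(y-q)f(y)$, where
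\[
f(y)=-Ay+B\,\frac{y(y-q)}{1-y}+2Cq+D_2(y+q).
\]
The function $f$ is convex, since $y(y-q)/(1-y)=(1-q)/(1-y)-y-(1-q)$. Also $f(q)=q(2C+2D_2-A)$.

Suppose first that $f(q)\le0$. If $f(y)\le0$, then $V(y)\le V(q)$. If $f(y)>0$, convexity gives $f(\sqrt q)\ge f(y)$, and so $V(y)\le V(\sqrt q)$.

Suppose next that $A<2C+2D_2$. We show that $V(\sqrt q)-V(y)\ge0$. By the monotonicity noted after \eqref{eq:moments}, this difference does not increase when $A$ is raised to $2C+2D_2$ and $B$ is lowered to $C$. For these coefficients,
\[
V(y)-V(q)=(y-q)^2\left(\frac{Cy}{1-y}-2C-D_2\right).
\]
The last factor is nondecreasing in $y$. At $y=\sqrt q\ge1/\sqrt2$ it is at least $(\sqrt2-1)C-D_2\ge0$. The product is therefore largest at $y=\sqrt q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(i) Below, $K$ denotes an absolute constant whose value may change. Both $\Delta$ and $\widehat\Delta$ are differences of variances of $[0,1]$-valued variables, so $|\Delta|\le v\le1/4$ and $|\widehat\Delta|\le1/4$. Let $t_0$ and $\alpha_0$ be defined as $\widehat t$ and $\widehat\alpha$, with $\Delta$ in place of $\widehat\Delta$. Then $t_0$, $n-t_0$, $\widehat t$ and $n-\widehat t$ are all at least $\min(N,n/4)\ge N/4$.

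\emph{Step 1: a fixed resampling probability.} Let $0<t<n$, and let $\alpha_i\in\{0,\alpha,1\}$ be the numbers that define $\widetilde p(\alpha)$. The normalizing constant in \eqref{eq:wcr} is
\[
Z(\alpha)=t(n-t)-n_c\alpha(1-\alpha)\ge t(n-t)(1-1/n),
\]
because $\sum_i\alpha_i(1-\alpha_i)\le t(n-t)/n$ by concavity. Put $a_i=(1-\alpha_i)/t$ and $b_i=\alpha_i/(n-t)$. Each sequence sums to one, and $w_{ij}\le a_ib_j\,n/(n-1)$. In \eqref{eq:expand}, use $\gamma_i\le\sigma_1\sigma_2$, $\rho_{ij}\le\Var(h_{12})\le1/4$ and $D_2\le D_1$. This gives
\begin{align}
\Var\{\widetilde p(\alpha)\}&\le\Big(\frac n{n-1}\Big)^2\Big\{\sum_i(a_i\sigma_1+b_i\sigma_2)^2+\frac12\sum_ia_i^2\sum_jb_j^2\Big\}\nonumber\\
&\le\Big(\frac n{n-1}\Big)^2\Big\{\frac{\sigma_1^2}t+\frac{\sigma_2^2}{n-t}+\frac1{2t(n-t)}\Big\}.\label{eq:fixedalpha}
\end{align}
The second line applies Jensen's inequality to each square, with weights $1-\alpha_i$ and $\alpha_i$.

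\emph{Step 2: the choice $t=t_0$.} Proposition \ref{prop:product} below is equivalent to
\[
\sigma_1^2+\sigma_2^2\le\sqrt{4q^3+\Delta^2}-2q^2.
\]
With $\ell=t_0/n-1/2\in(-1/2,1/2)$, it implies
\[
n\Big(\frac{\sigma_1^2}{t_0}+\frac{\sigma_2^2}{n-t_0}\Big)=\frac{2(\sigma_1^2+\sigma_2^2)-4\ell\Delta}{1-4\ell^2}\le\Psi(\Delta),
\quad\text{where}\quad
\Psi(x)=\frac{2\sqrt{4q^3+x^2}-4q^2-4\ell x}{1-4\ell^2}.
\]
The function $\Psi$ is convex. Since $\sqrt{4q^3+v^2}=q(1+q)$,
\[
\Psi(v)=\frac{nv}{t_0}\qquad\text{and}\qquad\Psi(-v)=\frac{nv}{n-t_0}.
\]
Furthermore, $2\sqrt{4q^3+\ell^2}\le4q^{3/2}+\ell^2/(2q^{3/2})\le4q^{3/2}+\sqrt2\,\ell^2$ and $16\zeta\le27/16<4-\sqrt2$. Hence
\[
\Psi(\ell)\le\frac{4\zeta-(4-\sqrt2)\ell^2}{1-4\ell^2}\le4\zeta.
\]
If $\Delta=\ell$, this gives $\Psi(\Delta)\le nV^*(p)$. If $\Delta>\ell$, then $t_0=n_1+n_c\ge N$ and $\Delta\in[\ell,v]$, so $\Psi(\Delta)\le\max\{\Psi(\ell),\Psi(v)\}\le nV^*(p)$. If $\Delta<\ell$, then $n-t_0=n_2+n_c\ge N$ and $\Delta\in[-v,\ell]$, with the same conclusion. Since $V^*(p)\le1/(2N)$, inequality \eqref{eq:fixedalpha} yields
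\begin{equation}\label{eq:oracle}
E\{\widetilde p(\alpha_0)-p\}^2\le V^*(p)+KN^{-2}.
\end{equation}

\emph{Step 3: estimation of $\Delta$.} Let $\epsilon_g$ be the Kolmogorov distance between $G_g$ and $F_g$. For an independent sample of size $k$, the Kolmogorov distance between the empirical and true distributions exceeds $x$ with probability at most $2e^{-2kx^2}$ \citep{M1990}. Its second moment is thus at most $1/k$. Now $G_1$ is the conditional expectation, given the data, of the empirical distribution of $\{X_i:i\in R_1\}$, and likewise for $G_2$. Jensen's inequality gives $E(\epsilon_g^2)\le1/N$.

The integrals of a monotone $[0,1]$-valued function with respect to $G_g$ and $F_g$ differ by at most $\epsilon_g$. Since $\Delta=\int(1-F_2)^2dF_1-\int F_1^2dF_2$, it follows that $|\widehat\Delta-\Delta|\le3(\epsilon_1+\epsilon_2)$. Writing $\|\cdot\|_k$ for the $L_k$ norm, we have $\|\widehat\Delta-\Delta\|_2\le6N^{-1/2}$.

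\emph{Step 4: replacing $\alpha_0$ by $\widehat\alpha$.} If $n_c=0$ or $N<n/4$, then $\widehat t=t_0$ and \eqref{eq:oracle} completes the proof. Otherwise $t_0$ and $\widehat t$ lie in $[n/4,3n/4]$. Between $\alpha_0$ and $\widehat\alpha$ we then have $Z\ge3n^2/32$ and $|Z'|\le nn_c$. Write
\[
\widetilde p(\alpha)-p=\frac{S_{12}+\alpha S_{1c}+(1-\alpha)S_{c2}+\alpha(1-\alpha)S_{cc}}{Z(\alpha)}.
\]
Here $S_{kl}$ is the sum of $\int\widehat F_{1i}d\widehat F_{2j}-p$ over $i\ne j$, with cluster $i$ of kind $k$ and cluster $j$ of kind $l$. The kinds $1$, $2$ and $c$ are the two kinds of incomplete cluster and the complete clusters.

We use the bounded differences inequality \citep{McD1989}. Suppose that a mean zero function $S$ of independent variables changes by at most $u_i$ when the $i$th variable changes, and let $u=\sum u_i^2$. Then $P(|S|>x)\le2e^{-2x^2/u}$, and so $\|S\|_4\le\sqrt u$. For $S_{12}$ we may take $u=n^3$. Each of the other three sums changes by at most $2n$ with a complete cluster and by at most $n_c$ with an incomplete one, so we may take $u=5n^2n_c$. Therefore, with the supremum taken between $\alpha_0$ and $\widehat\alpha$,
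\[
\Big\|\sup_\alpha\Big|\frac{d\widetilde p(\alpha)}{d\alpha}\Big|\Big\|_4\le K\Big(\frac{n\sqrt{n_c}}{n^2}+\frac{n^{3/2}\,nn_c}{n^4}\Big)\le\frac{K\sqrt{n_c}}n.
\]
Also $|\widehat\alpha-\alpha_0|^2\le|\widehat\alpha-\alpha_0|\le n|\widehat\Delta-\Delta|/n_c$, so Step 3 gives $\|\widehat\alpha-\alpha_0\|_4\le Kn^{1/4}/\sqrt{n_c}$. By H\"older's inequality, $\|\check p-\widetilde p(\alpha_0)\|_2\le Kn^{-3/4}$. Combining this with \eqref{eq:oracle} by the triangle inequality, and squaring, proves (i).

(ii) The upper bound follows from (i), because $v$ and $\zeta$ are continuous and positive at $p_*$ and $V^*(p_*)\ge p_*(1-p_*)/N$.

For the lower bound, assume $p_*\ge1/2$ and $N=n_1+n_c$ by symmetry. Consider two submodels with fixed cluster sizes, each indexed by its effect $p$. In the first, all group 2 outcomes equal $1$. The group 1 outcomes of a cluster all equal $0$ with probability $p$, and all equal $2$ otherwise. The data amount to $N$ Bernoulli$(p)$ variables, with Fisher information $N/\{p(1-p)\}$. In the second, the outcomes of the two groups in a cluster are $(2,3)$ with probability $\sqrt p$ and $(4,1)$ otherwise. The data amount to $n$ Bernoulli$(\sqrt p)$ variables, with Fisher information $n/\{4(p^{3/2}-p^2)\}$.

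Apply the van Trees inequality \citep{GL1995} with prior density $\epsilon^{-1}\cos^2\{\pi(p-p_*)/(2\epsilon)\}$ on $|p-p_*|\le\epsilon$. In a regular model with information $\mathcal I(p)$, it shows that every estimator has average mean squared error at least
\[
\Big\{\sup_{|p-p_*|\le\epsilon}\mathcal I(p)+\pi^2/\epsilon^2\Big\}^{-1}.
\]
Since $\epsilon\to0$ and $\epsilon^{-2}=o(N)$, this is $\{1+o(1)\}/\mathcal I(p_*)$ in both submodels. The larger of the two values of $1/\mathcal I(p_*)$ is $V^*(p_*)$.
\end{proof}

The next inequality sharpens van Dantzig's $\sigma_1^2+\sigma_2^2\le v$. It constrains the area and centroid of the region under a monotone curve. Attainable sets of this kind have been computed in control theory \citep{ALS2019}, so we make no claim of priority for it. We give a short direct proof.

\begin{proposition}\label{prop:product}
For all $F_1$ and $F_2$, $(q^2+\sigma_1^2)(q^2+\sigma_2^2)\le q^3$.
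\end{proposition}

\begin{proof}
Removing ties does not decrease $\sigma_1^2$ or $\sigma_2^2$, so assume that $F_1$ and $F_2$ are continuous. Let $Y'$ be an independent copy of $Y$ and put $\eta'=F_1(Y')$. The positive part of $\eta-\eta'$ is $\int I(Y'\le x<Y)\,dF_1(x)$. Hence \eqref{eq:layers} gives $E|\eta-\eta'|=2(v-\sigma_1^2)$.

The variables $W=(\eta-p)/q$ and $W'=(\eta'-p)/q$ lie in $[-1,1]$, so $|W-W'|\le1-WW'$. They have mean zero and variance $z=\sigma_2^2/q^2$. Consequently,
\[
E|W-W'|^3\le E\{(W-W')^2(1-WW')\}=2z(1+z).
\]
By the Cauchy-Schwarz inequality, $(2z)^2\le E|W-W'|\cdot2z(1+z)$. Thus $E|W-W'|\ge2z/(1+z)$, which is trivially true when $z=0$. It follows that
\[
q-q^2-\sigma_1^2\ge\frac{qz}{1+z}=q-\frac{q^3}{q^2+\sigma_2^2},
\]
and this rearranges to the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
In these designs $v/N$ and $4\zeta/n$ are both asymptotic to $V^*(p)$. Suppose that, along a subsequence, some weights have largest variance at most $\{1+o(1)\}V^*(p)$. By Theorem \ref{thm:max}, \eqref{eq:left} and \eqref{eq:right},
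\begin{align*}
\sum_{i\in R_1}\Big(w_{i\cdot}-\frac1N\Big)^2&=\sum_iw_{i\cdot}^2-\frac1N=o(1/n),\\
\sum_{i=1}^n\Big(w_{i\cdot}+w_{\cdot i}-\frac2n\Big)^2&=\sum_i(w_{i\cdot}+w_{\cdot i})^2-\frac4n=o(1/n).
\end{align*}
The $n_1=n-N$ incomplete clusters of group 1 have $w_{\cdot i}=0$. They contribute at least $(n-N)(2/n-1/N)^2/2$ to the total of the two left hand sides. The limit of $N/n$ lies strictly between $1/2$ and $1$, so this contribution is of exact order $1/n$. This is a contradiction.
\end{proof}

\end{document}
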